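# Second-Order Performance Bounds for Model Predictive Control of Uncertain Linear Systems with Input Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Input saturation can make a predictive controller very sensitive to model mismatch. This paper studies certainty-equivalent model predictive control (MPC) of linear systems with a stabilizable model, a positive-definite quadratic cost, and a convex input set with the origin in its interior. There are no state constraints or terminal conditions. Let $\delta$ be the modeling error, $N$ the horizon, $\tau$ the settling time of the optimal nominal trajectory, and $F$ the closed-loop matrix of the nominal linear quadratic regulator. Under explicit conditions that require $\delta$ to be small and $N-\tau$ to be large, we prove that the controller stabilizes the true system. Its cost then exceeds that of the oracle controller by $O(\delta^2+\|F^{N-\tau}\|^4)$. Neither the admissible error nor the constants depend on $N$. If the model matrix $\hat A$ has spectral radius above one and the nominal trajectories are uniformly bounded, the admissible error is of order $\|\hat A^\tau\|^{-1}$ and the coefficient of $\delta^2$ is of order $\|\hat A^\tau\|^2$. An example shows that, in this class, both conditions and both terms are sharp up to constants. We also give second-order bounds on the cost ratio for marginal models and, globally, for Schur-stable models.

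## I. Introduction

Model predictive control (MPC) is usually implemented with an identified model that is treated as exact. It is therefore important to know how much closed-loop cost is lost to the modeling error and to the finite horizon. For an exact model, this loss can be bounded by relaxed dynamic programming (RDP) [2], and sharper bounds exist for linear-quadratic problems [3].

Liu, Shi, and De Schutter [1] extended RDP to uncertain linear systems with input constraints. Their main theorem bounds the closed-loop cost $J$ in terms of the oracle cost $V_\infty$ as

$$J(x)\le \frac{(1+\alpha_N)V_\infty(x)+\beta_N}{1-\xi_N-\eta_N}.\tag{1}$$

The term $\xi_N$ is of first order in the modeling error. When $\|\hat A\|\ge1$, its coefficient is unbounded in $N$, so the admissible error vanishes for long horizons. The same authors later obtained a pure ratio bound, also for nonlinear systems, under regularity conditions on the optimizer [4]. Moldenhauer et al. [5] obtained bounds that are uniform in the horizon under cost controllability. Both works compare value functions, which generally differ at first order in the mismatch, and their bounds inherit this limitation. Stability under mismatch is also treated in [6], and the regret bounds of [7] contain a first-order term as well.

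Without constraints, the loss is known to be of second order, both for the linear quadratic regulator (LQR) [8] and for its receding-horizon version [9]. These proofs perturb Riccati equations and do not apply when inputs saturate. A higher-order loss for nominal MPC under small stochastic disturbances is derived in [10] for smooth problems.

*Contributions:* We replace (1) by a bound with the following properties.

1. It is quadratic in the modeling error, uniform in the horizon, and available as a pure ratio. It allows active constraints and needs no constraint qualification or strict complementarity. Its constants are computable from the estimated model (Theorem 1).
2. It shows how the initial state enters, namely through the nominal settling time. For exponentially unstable models with bounded nominal trajectories, the horizon condition, the error condition, and both terms of the bound are sharp up to constants in the worst case (Corollary 1 and Theorem 3).
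3. A variant on sublevel sets tolerates errors that are polynomially small in the settling time for marginal models, and it is global for Schur-stable models (Theorem 2 and Corollary 2).

We use the classical fact that a constrained LQR trajectory becomes unconstrained after finitely many steps [11], [12], together with standard convexity arguments. The main new step is Proposition 2. It compares both the closed loop and the oracle with one nominal trajectory, so that their first-order terms cancel.

Section II gives the preliminaries, and Section III formulates the problem. Section IV contains the performance analysis, and Section V presents the example. The longer proofs are in the Appendix.

## II. Preliminaries

### A. Notation

The Euclidean norm is $|\cdot|$, and $\|x\|_P^2=x^\top Px$. For a matrix, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_P$ is the norm induced by $\|x\|_P$, and $\rho(\cdot)$ is the spectral radius. The extreme eigenvalues of $Q\succ0$ are $\overline\sigma_Q$ and $\underline\sigma_Q$. For sequences $z=(z_k)_{k\ge0}$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the inner product and norm of $\ell^2$. The letters $c,C$ denote positive constants that may change between occurrences. They never depend on the initial state, the horizon, or the modeling error.

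### B. System Description and Definitions

The true system is

$$x(t+1)=Ax(t)+Bu(t),\qquad u(t)\in\mathcal U,$$

with stage cost $\|x\|_Q^2+\|u\|_R^2$, where $Q,R\succ0$. The controller knows a model $(\hat A,\hat B)$ with $\|A-\hat A\|_{\rm F}\le\delta_A$ and $\|B-\hat B\|_{\rm F}\le\delta_B$.

**Assumption 1.** The pair $(\hat A,\hat B)$ is stabilizable. The set $\mathcal U$ is closed and convex and contains the origin in its interior.

This assumption holds throughout and covers the polyhedral sets of [1]. We use the coordinates $Q^{1/2}x$ and $R^{1/2}u$, in which the stage cost is $|z|^2$ with $z=(x,u)$. In these coordinates, $\Delta:=[A-\hat A\;\;B-\hat B]$ satisfies $\|\Delta\|\le\delta$, and one may take

$$\delta^2=\overline\sigma_Q\big(\delta_A^2/\underline\sigma_Q+\delta_B^2/\underline\sigma_R\big).$$

Fix $r>0$ such that $|u|\le r$ implies $u\in\mathcal U$.

Let $P\succeq I$ be the stabilizing solution of the Riccati equation of the model, $K$ the LQR gain, and $F=\hat A+\hat BK$. Then

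$$P=I+K^\top K+F^\top PF=I+\hat A^\top PF,\qquad K+\hat B^\top PF=0.\tag{2}$$

Put $p=\|P\|$ and $\theta=1-1/p$, so that $\|F\|_P^2\le\theta$. For $k\ge0$ define

$$\varepsilon_k=(p-1)\|F^k\|_P^2,\qquad L_k^2=\Big\|\sum_{j<k}(\hat A^j)^\top\hat A^j+(\hat A^k)^\top P\hat A^k\Big\|.$$

Note that $\varepsilon_{k+1}\le\theta\varepsilon_k$, that $\varepsilon_k\le p^2\|F^k\|^2$, and that $L_0=\sqrt p$.

## III. Problem Formulation

Let $V_\infty(x)$ be the optimal infinite-horizon cost of the true system under the input constraints. At the state $x$, the MPC controller solves

$$\hat V_N(x)=\min\Big\{\sum_{k=0}^{N}|(x_k,u_k)|^2:\ x_0=x,\ x_{k+1}=\hat Ax_k+\hat Bu_k,\ u_k\in\mathcal U\Big\}$$

and applies the first input $\hat\mu_N(x)$. This is the controller of [1]. We write $J(x)$ for the infinite-horizon cost of the true system under $\hat\mu_N$. The goal is to bound $J(x)-V_\infty(x)$.

Let $\hat V_\infty$ be the infinite-horizon value function of the model, and let $\hat{\mathcal X}$ be the set on which it is finite. A sequence is *admissible* if its inputs lie in $\mathcal U$. For $x\in\hat{\mathcal X}$, the admissible square-summable model trajectories from $x$ form a nonempty closed convex subset of $\ell^2$. Its unique element of least norm is the *nominal plan*

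$$\pi(x)=\bar z=(\bar x_k,\bar u_k)_{k\ge0}.$$

Every tail of a plan is the plan of its first state. We define

$$v_k(x)=\hat V_\infty(\bar x_k)^{1/2},\qquad \mathcal X_k=\{x\in\hat{\mathcal X}:v_k(x)\le r\},\qquad \tau(x)=\min\{k\ge1:v_k(x)\le r/2\}.$$

Thus $v_k(x)$ is the norm of the tail of $\pi(x)$ from step $k$, and $\tau(x)$ is the *settling time*.

We always have $\hat V_\infty(x)\ge\|x\|_P^2$. If $\|x\|_P\le r$, the LQR trajectory has norm at most $r$, so it is admissible and equals the plan. Consequently $|\bar x_k|^2>r^2/(4p)$ for $1\le k<\tau(x)$, and

$$\tau(x)\le1+4p\hat V_\infty(x)/r^2.\tag{3}$$

The plan and $\tau(x)$ can be computed from finite-dimensional convex programs [11], [12].

## IV. Theoretical Analysis

Section IV-A studies the nominal plan and the effect of a finite horizon. Section IV-B turns to the true closed loop.

### A. Evaluation of the Nominal Plan

**Lemma 1.** Let $x\in\hat{\mathcal X}$ and $\bar z=\pi(x)$. There is a unique sequence of costates with $\lambda_k=\bar x_k+\hat A^\top\lambda_{k+1}$ for all $k$ and $\lambda_k=P\bar x_k$ whenever $v_k(x)\le r$. Write $\lambda(x)=\lambda_0$, so that $\lambda_k=\lambda(\bar x_k)$. Let $z\in\ell^2$ be any admissible sequence, with residuals $w_k=x_{k+1}-\hat Ax_k-\hat Bu_k$. Then

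$$\|z\|^2\ge\hat V_\infty(x)+2\lambda_0^\top(x_0-x)+2\sum_{k\ge0}\lambda_{k+1}^\top w_k+\|z-\bar z\|^2.\tag{4}$$

**Lemma 2.** Let $x\in\mathcal X_k$ and $x'=x+w$. If $v_k(x)+L_k|w|\le r$, then $x'\in\mathcal X_k$. Whenever $x'\in\mathcal X_k$,

$$|\lambda(x')-\lambda(x)|\le L_k\|\pi(x')-\pi(x)\|,\tag{5}$$

$$\|\pi(x')-\pi(x)\|^2\le\hat V_\infty(x')-\hat V_\infty(x)-2\lambda(x)^\top w\le L_k^2|w|^2.\tag{6}$$

Both lemmas are proved in Appendix A. The two plans in Lemma 2 may have different active constraints. Taking $x'=0$ gives

$$|\lambda(x)|\le L_kv_0(x),\qquad v_0(x)\le L_k|x|\qquad(x\in\mathcal X_k).\tag{7}$$

We measure the effect of the finite horizon by the one-step loss

$$a_N(x)=|(x,\hat\mu_N(x))|^2+\hat V_\infty\big(\hat Ax+\hat B\hat\mu_N(x)\big)-\hat V_\infty(x)\ \ge0.$$

**Proposition 1.** Let $1\le k\le N$ and $\varepsilon=\varepsilon_{N-k}<1$. If $v_k(x)\le(1-\varepsilon)r$, then

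$$\sqrt{a_N(x)}\le\frac{\varepsilon}{1-\varepsilon}\,v_k(x).$$

The truncation changes the terminal weight at step $k$ by a relative amount of at most $\varepsilon$, but the resulting loss is only of order $\varepsilon^2$. The proof is in Appendix B.

### B. Closed-Loop Stability and Performance Analysis

Fix $x\in\hat{\mathcal X}$, with plan $\bar z$ and costates $\lambda_k$, and put $\Lambda^2=\sum_{k\ge1}|\lambda_k|^2$. Let $z(t)=(x(t),u(t))$ be the true closed-loop trajectory from $x$. Write

$$\hat x(t+1)=\hat Ax(t)+\hat Bu(t),\qquad w(t)=\Delta z(t),\qquad a(t)=a_N(x(t)).$$

We track two sequences that join the realized past to a planned future:

$$z^t=\big(z(0),\dots,z(t-1),\pi(x(t))\big),\qquad \tilde z^t=\big(z(0),\dots,z(t),\pi(\hat x(t+1))\big).$$

Given integers $k_t\ge0$, call step $t$ *regular* if $\bar x_{t+1}$, $\hat x(t+1)$, and $x(t+1)$ all lie in $\mathcal X_{k_t}$. Finally, set

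$$s_t=\sqrt{a(t)}+\delta L_{k_t}|z(t)|,\qquad S_t=\sum_{j<t}s_j.$$

**Proposition 2.**

(a) If all steps before $t$ are regular, then $\|z^t-\bar z\|\le S_t$. If also $a(t)<\infty$, then $\|\tilde z^t-z^t\|\le\sqrt{a(t)}$.

(b) If all steps are regular and $S=\sum_ts_t<\infty$, then

$$J(x)\le V_\infty(x)+(S+\delta\Lambda)^2,\tag{8}$$

$$V_\infty(x)\ge\hat V_\infty(x)-2\delta\Lambda\,v_0(x)-\delta^2\Lambda^2.\tag{9}$$

The idea is that $J$ and $V_\infty$ differ from $\hat V_\infty$ by the same first-order term $2\sum_t\lambda_{t+1}^\top\Delta\bar z_t$. The proof, given in Appendix C, bounds the two remainders.

It remains to show that all steps are regular and to bound $S$. With $\tau=\tau(x)$ and $v=v_\tau(x)\le r/2$, define

$$H^2=p^3+\sum_{k<\tau}L_k^2,\qquad W_0=\sum_{t<\tau}L_{\tau-1-t}|\bar z_t|,\qquad W=W_0+p^{3/2}v.$$

These numbers and $\Lambda$ do not depend on $N$ or on the true system.

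**Theorem 1.** Let Assumption 1 hold and let $x\in\hat{\mathcal X}$. Suppose that

$$N\ge\tau,\qquad p\,\varepsilon_{N-\tau}\le\tfrac1{16},\qquad \delta H\le\tfrac18,\qquad \delta W\le\tfrac r{16}.\tag{10}$$

Then the origin of the true closed loop is locally exponentially stable, the trajectory from $x$ converges to it, and

$$J(x)-V_\infty(x)\le\big[\delta(5W+\Lambda)+9p\,\varepsilon_{N-\tau}\,v\big]^2.\tag{11}$$

Moreover,

$$J(x)\le\Big[1+\big(8\delta H+11p\,\varepsilon_{N-\tau}\big)^2\Big]V_\infty(x).\tag{12}$$

*Proof.* Write $\varepsilon=\varepsilon_{N-\tau}$ and take $k_t=\max\{\tau-1-t,0\}$. Then $\bar x_{t+1}\in\mathcal X_{k_t}$ for all $t$.

**Step 1: $t<\tau$.** We show by induction that step $t$ is regular and that

$$S_{t+1}\le2\delta W_0+2p\varepsilon v.\tag{13}$$

By (10), the right-hand side is less than $r/4$. Assume that the claim holds for all earlier steps.

For $j\le t$, the tail of $z^j$ from index $\tau$ has norm $v_{\tau-j}(x(j))$. By Proposition 2(a), this norm is at most $v+S_j\le3r/4$. Proposition 1 with $k=\tau-j$ therefore gives

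$$\sqrt{a(j)}\le\tfrac54\theta^j\varepsilon(v+S_j).$$

In particular $a(t)<\infty$, so $\|\tilde z^t-\bar z\|\le S_{t+1}$. The Cauchy–Schwarz inequality now yields

$$\sum_{j\le t}L_{k_j}|z(j)|\le W_0+HS_{t+1}.$$

Since $\sum_j\theta^j=p$, we obtain

$$S_{t+1}\le\tfrac54p\varepsilon(v+S_{t+1})+\delta W_0+\delta HS_{t+1}.$$

As $\frac54p\varepsilon+\delta H\le\frac14$, this implies (13). Considering the tail of $\tilde z^t$ from index $\tau$, we also get

$$v_{k_t}(\hat x(t+1))+L_{k_t}|w(t)|\le v+S_{t+1}\le r.$$

Step $t$ is thus regular by Lemma 2.

**Step 2: $t\ge\tau$.** Put $\nu_t=v_0(x(t))$. Step 1 gives $\nu_\tau\le v+S_\tau\le3r/4$. Suppose that $\nu_t\le3r/4$. Then

$$v_1(x(t))=\|Fx(t)\|_P\le\big(1-\tfrac1{2p}\big)\nu_t.$$

Proposition 1 with $k=1$ gives $\sqrt{a(t)}\le\frac54\varepsilon\nu_t$, and hence $|z(t)|\le\nu_t+\sqrt{a(t)}\le\frac54\nu_t$. Therefore

$$s_t\le\kappa\nu_t,\qquad \kappa:=\tfrac54(\varepsilon+\delta\sqrt p)\le\tfrac1{4p},$$

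where we used $\delta p^{3/2}\le\delta H\le\frac18$. By Proposition 2(a),

$$v_0(\hat x(t+1))+L_0|w(t)|\le v_1(x(t))+s_t\le\big(1-\tfrac1{4p}\big)\nu_t.$$

By Lemma 2, step $t$ is regular and $\nu_{t+1}\le(1-\frac1{4p})\nu_t$. This contraction holds at every state with $\|\cdot\|_P\le3r/4$, which proves the stability claims. It also gives

$$\sum_{t\ge\tau}s_t\le4p\kappa(v+S_\tau)\le5(p\varepsilon+\delta p^{3/2})v+S_\tau.$$

Together with (13), this yields $S\le5\delta W+9p\varepsilon v$. Now (11) follows from (8).

**Step 3: the ratio.** The Cauchy–Schwarz inequality gives $W\le Hv_0(x)$. By (7), $|\lambda_t|\le L_{\tau-t}v_0(x)$ for $1\le t\le\tau$. For $t>\tau$ we have $|\lambda_t|^2\le p\theta^{t-\tau}v^2$. Hence $\Lambda\le Hv_0(x)$.

The right-hand side of (11) is therefore at most $(6\delta H+9p\varepsilon)^2\hat V_\infty(x)$. By (9) and (10), $\hat V_\infty(x)\le\frac{64}{47}V_\infty(x)$. This proves (12). ∎

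The horizon conditions in (10) hold for every $N\ge\tau+p\ln(16p^2)$. Increasing $N$ never reduces the admissible error and never worsens the bound.

**Remark 1 (Region of attraction).** Conditions (10) certify that $V_\infty(x)<\infty$ without knowledge of $(A,B)$. Conversely, fix a stabilizable true system and a state with $V_\infty(x)<\infty$. Theorem 1, with the two systems interchanged, shows that $\hat V_\infty(x)$ stays bounded as $\delta\to0$. By (3) and the continuity of $P$ in the model, so do $\tau$, $H$, and $W$. The theorem thus covers every such state once $\delta$ is small and $N$ exceeds a fixed threshold.

The next result makes the role of the initial state explicit. In both corollaries, the constants depend only on $(\hat A,\hat B,Q,R,\mathcal U,r)$.

**Corollary 1.** Let $\rho(\hat A)>1$. There are $c,C>0$ with the following property. Let $x\in\hat{\mathcal X}$ and $M=\sup_k|\bar z_k|$. If

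$$N\ge\tau+C\qquad\text{and}\qquad\delta(1+M)\|\hat A^\tau\|\le c,$$

then

$$J(x)-V_\infty(x)\le C\big(\delta^2M^2\|\hat A^\tau\|^2+\|F^{N-\tau}\|^4\big).\tag{14}$$

If $\mathcal U$ is bounded and all eigenvalues of $\hat A$ lie outside the closed unit disk, then $M\le C$ on all of $\hat{\mathcal X}$.

When $\rho(\hat A)\le1$, the last condition in (10) is restrictive for large states. The following variant avoids it.

**Theorem 2.** Let Assumption 1 hold and let $x\in\hat{\mathcal X}$. Put

$$\mathcal S=\{y:\hat V_\infty(y)\le4\hat V_\infty(x)\},\qquad\bar\tau=\max_{y\in\mathcal S}\tau(y),$$

where $\bar\tau$ is finite by (3). Let an integer $h\ge1$ and a number $\sigma\ge0$ satisfy

$$v_h(y)\le\tfrac14v_0(y),\qquad\sqrt{a_N(y)}\le\sigma v_0(y)\qquad(y\in\mathcal S).\tag{15}$$

If $\omega:=\delta L_{\bar\tau}\sqrt h+h\sigma\le\frac15$, then the closed-loop state converges exponentially to the origin and

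$$J(x)\le(1+26\omega^2)V_\infty(x).$$

If $N\ge\bar\tau$ and $\varepsilon_{N-\bar\tau}\le\frac12$, then (15) holds with $h=\bar\tau+\lceil3p\rceil$ and $\sigma=2\varepsilon_{N-\bar\tau}$.

**Corollary 2.**

(a) Let $\rho(\hat A)<1$. There are $c,C>0$ and $\vartheta\in[0,1)$ such that, for all $x\in\mathbb R^n$, $\delta\le c$, and $N\ge C$,

$$J(x)\le\big[1+C(\delta^2+\vartheta^N)\big]V_\infty(x).$$

(b) Let $\rho(\hat A)=1$, and let $j$ be the size of the largest Jordan block of $\hat A$ on the unit circle. There are $c,C>0$ such that, if $x\in\hat{\mathcal X}$, $N\ge\bar\tau$, and $\Omega:=\delta\bar\tau^{\,j}+\bar\tau\|F^{N-\bar\tau}\|^2\le c$, then

$$J(x)\le(1+C\Omega^2)V_\infty(x).$$

Theorem 2 and both corollaries are proved in Appendix D.

**Remark 2 (Relation to earlier bounds).** Theorems 1 and 2 improve the orders of the bounds in [1], [4], [5] in the present linear-quadratic setting. The results of [4], [5] also apply to nonlinear systems. We do not claim that our numerical constants are smaller on every instance, or that our hypotheses follow from theirs.

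## V. Example

This section shows that Corollary 1 is sharp. Take the state $(\xi,\zeta,\chi)$, the input $(\phi,\psi)\in[-1,1]^2$, and the true system

$$\xi^+=2\xi-\phi,\qquad\zeta^+=2\zeta-\psi+\delta_A\chi,\qquad\chi^+=0.$$

The model is the same system with $\delta_A=0$. With $e=\zeta-\frac32\xi$ and $f=\psi-\frac32\phi$, the stage cost is

$$8\big(\tfrac72\xi^2+\phi^2\big)+\tfrac72e^2+f^2+\chi^2,$$

which is positive definite. The normalized error is a fixed multiple of $\delta_A$. We consider the initial states

$$x^{(q)}=\big(1-\tfrac34\,2^{-q},\ \tfrac12,\ 1\big),\qquad q\in\mathbb N.$$

**Theorem 3.** In this example, $\|\hat A^k\|$ and $\|F^k\|$ are within constant factors of $2^k$ and $4^{-k}$, respectively. For all sufficiently large $q$, the state $x=x^{(q)}$ satisfies $|\tau(x)-q|\le C$ and $M\le C$. Moreover, for $0\le\delta_A\le\frac12$, the oracle cost $V_\infty(x)$ is finite and the following hold.

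(a) If $1\le N\le q-2$, then $J(x)=\infty$, even when $\delta_A=0$.

(b) If $N\ge q+1$ and $\delta_A\ge2^{1-q}$, then $J(x)=\infty$.

(c) If $N\ge q+1$, then

$$J(x)-V_\infty(x)\ge c\big(4^q\delta_A^2+4^{-4(N-q)}\big).$$

Part (a) shows that the horizon condition of Corollary 1 is necessary up to an additive constant. Part (b) shows that its error condition is necessary up to a constant factor. Part (c) matches (14) simultaneously in $\delta$, $N$, and $\tau$.

The mechanism is as follows. The coordinate $\xi$ needs about $q$ saturated steps to come down. During this time, the cost rewards keeping $\zeta$ close to $1$, so the plan chooses $\psi_0$ freely and then saturates $\psi$. An upward error in $\zeta$ after the first step cannot be corrected, and it doubles at every step. The proof is in Appendix E.

**Remark 3 (Marginal models).** The error condition in Corollary 2(b) has the right order for the model $x^+=x+u$ with $|u|\le1$. Outside a neighborhood of the origin, $\hat V_\infty(y)\le C|y|^3$, so $\hat V_\infty^{1/3}$ decreases by a fixed amount at each step of the plan. Hence $\bar\tau\le C|x|$ for $|x|\ge1$, and errors up to $c/|x|$ are tolerated. On the other hand, no controller stabilizes $x^+=(1+\delta_A)x+u$ from $|x|\ge1/\delta_A$.

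## VI. Conclusions

For input-constrained linear systems with a quadratic cost, a small modeling error, and a horizon sufficiently beyond the nominal settling time, certainty-equivalent MPC is optimal up to second order. The bounds are uniform in the horizon and computable from the estimated model. For exponentially unstable models with bounded nominal trajectories, their dependence on the error, the horizon, and the settling time is sharp in the worst case. We have not shown that the factor $M$ in (14) or the performance bounds of Corollary 2 are sharp. These questions, and the extension to state constraints, remain open.

## Appendix

### A. Technical Lemmas

*Proof of Lemma 1.* Once $v_k(x)\le r$, the plan follows the LQR. By (2), $\lambda_k=P\bar x_k$ satisfies the recursion at these indices, and the recursion determines the earlier costates. Put $\gamma_k=\bar u_k+\hat B^\top\lambda_{k+1}$. By (2), $\gamma_k=0$ whenever $v_k(x)\le r$.

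Fix $k$, and choose $i>k$ with $v_i(x)<r$. Replace $\bar u_k$ by a nearby point of $\mathcal U$, keep the other inputs before step $i$, and use the gain $K$ from step $i$ on. The resulting trajectory is admissible, and the gradient of its cost at $\bar u_k$ is $2\gamma_k$. By optimality and the convexity of $\mathcal U$,

$$\gamma_k^\top(u-\bar u_k)\ge0\qquad(u\in\mathcal U).\tag{16}$$

For any $z\in\ell^2$ with residuals $w_k$, summing $\lambda_k^\top x_k-\lambda_{k+1}^\top x_{k+1}$ over $k$ gives

$$\langle\bar z,z\rangle=\lambda_0^\top x_0+\sum_k\big(\gamma_k^\top u_k+\lambda_{k+1}^\top w_k\big).\tag{17}$$

Apply (17) to $z-\bar z$, use (16), and expand $\|z\|^2=\|\bar z+(z-\bar z)\|^2$. This gives (4). ∎

*Proof of Lemma 2.* Let $G_kw$ be the model trajectory from $w$ with zero input before step $k$ and gain $K$ afterwards. Then $\|G_kw\|\le L_k|w|$. For $x\in\mathcal X_k$ we have $\gamma_j=0$ for $j\ge k$, so (17) gives

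$$\lambda(x)^\top w=\langle\pi(x),G_kw\rangle\qquad\text{for all }w.\tag{18}$$

Subtracting the identities (18) for $x$ and $x'$ proves (5).

Let $d=\|\pi(x')-\pi(x)\|$. The first inequality in (6) is (4) with $z=\pi(x')$, and it only requires $x'\in\hat{\mathcal X}$. Interchanging $x$ and $x'$ in (4) and using (5), we get

$$\hat V_\infty(x')-\hat V_\infty(x)\le2\lambda(x')^\top w-d^2\le2\lambda(x)^\top w+2L_k|w|d-d^2.$$

Since $2L_k|w|d-d^2\le L_k^2|w|^2$, the second inequality in (6) follows.

Finally, assume only that $v_k(x)+L_k|w|\le r$. The trajectory $\pi(x)+G_kw$ has the same inputs as $\pi(x)$ before step $k$, and its tail from step $k$ has norm at most $r$. It is therefore admissible, and $x'\in\hat{\mathcal X}$. By (18),

$$\hat V_\infty(x')\le\hat V_\infty(x)+2\lambda(x)^\top w+L_k^2|w|^2.$$

Together with (4), this gives $d\le L_k|w|$. Hence $v_k(x')\le v_k(x)+d\le r$. ∎

**Lemma 3.** Let $x^\top P_kx$ be the unconstrained minimum of $\sum_{j<k}|z_j|^2+|x_k|^2$ over the model trajectories from $x$. Then $0\preceq P-P_k\preceq\varepsilon_kP$.

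*Proof.* The first inequality follows by using the gain $K$. For the second, continue any $k$-step trajectory from $x$ with the gain $K$. Its difference from the LQR trajectory starts at the origin, so it is orthogonal to the LQR trajectory by optimality. At step $k$, this difference has the state $y=x_k-b$, where $b=F^kx$, so its norm is at least $\|y\|_P$. Thus

$$\sum_{j<k}|z_j|^2+|x_k|^2\ge\|x\|_P^2+\|y\|_P^2-(b+y)^\top(P-I)(b+y).$$

The minimum of the right-hand side over $y$ is $\|x\|_P^2-b^\top(P-I)Pb$. This is at least $(1-\varepsilon_k)\|x\|_P^2$. ∎

### B. Proof of Proposition 1

Let $D=P-P_{N-k}$, so that $0\preceq D\preceq\varepsilon P$ by Lemma 3. Let $\mathcal C$ be the convex set of model trajectories from $x$ that have $u_j\in\mathcal U$ for $j<k$ and $u_j=Kx_j$ for $j\ge k$. It contains $\bar z=\pi(x)$. Let $z'$ minimize over $\mathcal C$ the strictly convex function

$$\|z\|^2-x_k^\top Dx_k=\sum_{j<k}|z_j|^2+x_k^\top P_{N-k}x_k.$$

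Put $d=\|z'-\bar z\|$ and $v=v_k(x)$. Then $\|x_k'-\bar x_k\|_P\le d$ and $\|x_k'\|_P\le v+d$. The optimality of $z'$ gives

$$\langle z',z'-\bar z\rangle\le x_k'^\top D(x_k'-\bar x_k)\le\varepsilon(v+d)d.$$

By (16), (17), and $\gamma_j=0$ for $j\ge k$, we have $\langle\bar z,z'-\bar z\rangle\ge0$. Hence $d^2\le\varepsilon(v+d)d$, which gives $v+d\le v/(1-\varepsilon)\le r$. Moreover,

$$\|z'\|^2-\|\bar z\|^2=2\langle z',z'-\bar z\rangle-d^2\le\varepsilon^2(v+d)^2\le\frac{\varepsilon^2v^2}{(1-\varepsilon)^2}.$$

Since $\|x_k'\|_P\le r$, the trajectory $z'$ is admissible. The unconstrained optimal $(N-k)$-step continuation from $x_k'$ is admissible too, because its cost is at most $r^2$. The MPC problem with the constraints dropped from step $k$ on therefore has an admissible solution, whose first $k$ inputs are those of $z'$. By uniqueness, $\hat\mu_N(x)=u_0'$. It follows that $a_N(x)\le\|z'\|^2-\|\bar z\|^2$. ∎

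### C. Proof of Proposition 2

(a) Apply (4) at the state $x(t)$ to the model trajectory $(z(t),\pi(\hat x(t+1)))$. This gives $\|\tilde z^t-z^t\|^2\le a(t)$. Put $b_t=\delta L_{k_t}|z(t)|$, so that $L_{k_t}|w(t)|\le b_t$. If step $t$ is regular, (6) gives $\|z^{t+1}-\tilde z^t\|\le b_t$. Since $z^0=\bar z$, the claim follows by induction.

(b) By (5) and part (a),

$$\big|\big(\lambda(\hat x(t+1))-\lambda_{t+1}\big)^\top w(t)\big|\le b_t\|\tilde z^t-\bar z\|\le b_t\big(S_t+\sqrt{a(t)}\big).$$

Using (6), we obtain

$$\begin{aligned}\|z^{t+1}\|^2-\|z^t\|^2&=a(t)+\hat V_\infty(x(t+1))-\hat V_\infty(\hat x(t+1))\\&\le2\lambda_{t+1}^\top w(t)+a(t)+2b_t\big(S_t+\sqrt{a(t)}\big)+b_t^2\\&\le2\lambda_{t+1}^\top w(t)+S_{t+1}^2-S_t^2.\end{aligned}$$

Define $g_t=\Delta^\top\lambda_{t+1}$, so that $\|g\|\le\delta\Lambda$. By part (a), the closed-loop trajectory $z$ satisfies $\|z-\bar z\|\le S$. Summing over $t$ gives

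$$J(x)\le\hat V_\infty(x)+2\langle g,z\rangle+S^2\le\hat V_\infty(x)+2\langle g,\bar z\rangle+2\|g\|S+S^2.\tag{19}$$

Now let $z^*\in\ell^2$ be any admissible trajectory of the true system from $x$. Its residuals are $\Delta z_k^*$, so (4) gives

$$\|z^*\|^2\ge\hat V_\infty(x)+2\langle g,z^*\rangle+\|z^*-\bar z\|^2\ge\hat V_\infty(x)+2\langle g,\bar z\rangle-\|g\|^2.\tag{20}$$

Taking the infimum over $z^*$ proves (9). Subtracting this infimum from (19) proves (8). ∎

### D. Proofs of Theorem 2 and the Corollaries

*Proof of Corollary 1.* By the Jordan form, $\|\hat A^k\|$ is within constant factors of $(k+1)^{j-1}\rho(\hat A)^k$ for some $j\ge1$. Hence $\sum_{i\le k}\|\hat A^i\|\le C\|\hat A^k\|$ and $L_k\le C\|\hat A^k\|$. Since $v\le\sqrt p\,M$, we get $H\le C\|\hat A^\tau\|$ and $W\le CM\|\hat A^\tau\|$.

The costate recursion gives $|\lambda_t|\le CM\|\hat A^{\tau-t}\|$ for $t\le\tau$, and the later costates decay geometrically. Thus $\Lambda\le CM\|\hat A^\tau\|$. The hypotheses of the corollary now imply (10), and (11) gives (14). The last claim follows from $\bar x_k=-\sum_{i\ge k}\hat A^{k-i-1}\hat B\bar u_i$. ∎

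*Proof of Theorem 2.* Take $k_t=\bar\tau$ for all $t$, and write $L=L_{\bar\tau}$ and $\nu=v_0(x)$. Note that $\mathcal S\subset\mathcal X_{\bar\tau}$ and that plans starting in $\mathcal S$ stay in $\mathcal S$.

Let $t<h$. Assume that the earlier steps are regular and that $x(0),\dots,x(t)\in\mathcal S$. By (15) and Proposition 2(a),

$$\sqrt{a(j)}\le\sigma(\nu+S_j)\quad(j\le t),\qquad\sum_{j\le t}|z(j)|\le\sqrt h\,\|\tilde z^t\|\le\sqrt h\,(\nu+S_{t+1}).$$

Thus $S_{t+1}\le\omega(\nu+S_{t+1})$, so $S_{t+1}\le\frac54\omega\nu\le\nu/4$. It follows that

$$v_0(\hat x(t+1))+L|w(t)|\le\tfrac54\nu.$$

Divide the segment from $\hat x(t+1)$ to $x(t+1)$ into equal pieces $w'$ with $L|w'|\le r/2$. If one division point lies in $\mathcal S$, then $v_{\bar\tau}\le r/2$ there. Lemma 2 then shows that the next point lies in $\mathcal X_{\bar\tau}$ and that $v_0$ increases by at most $L|w'|$. Inductively, all division points lie in $\mathcal S$. Hence $x(t+1)\in\mathcal S$, and step $t$ is regular.

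After $h$ steps, $v_0(x(h))\le v_h(x)+S_h\le\nu/2$. We repeat the argument from $x(h)$, then from $x(2h)$, and so on, keeping the same $\mathcal S$. This proves exponential convergence and shows that $x(t)$ and $\hat x(t+1)$ always lie in $\mathcal S$, so all steps are regular. The numbers $s_t$ do not depend on the reference plan, and summing over the blocks gives $S\le\frac52\omega\nu$.

By (7) and (15), $\Lambda^2\le L^2\sum_tv_t(x)^2\le\frac{16}{15}L^2h\nu^2$, so $\delta\Lambda\le1.04\,\omega\nu$. Then (8) gives $J(x)-V_\infty(x)\le13\omega^2\nu^2$, and (9) gives $V_\infty(x)\ge\nu^2/2$. This proves the bound.

For the last claim, note that $\theta^{\lceil3p\rceil/2}\le\exp(-3/2)<\frac14$, and apply Proposition 1 with $k=\bar\tau$. ∎

*Proof of Corollary 2.* (a) Here $\hat{\mathcal X}=\mathbb R^n$ and $L:=\sup_kL_k<\infty$. By (7), $\hat V_k(y)\le\hat V_\infty(y)\le L^2|y|^2$ for all $k$ and $y$. Put $\vartheta=1-L^{-2}$. As in the usual RDP argument [2], the remaining cost along any optimal finite-horizon or infinite-horizon trajectory shrinks by at least the factor $\vartheta$ per step.

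The first condition in (15) therefore holds with a fixed $h$. Also, the last state of the MPC solution from $y$ satisfies $|x_N|^2\le\vartheta^N\hat V_\infty(y)$. Continuing this solution with $\pi(x_N)$ gives

$$a_N(y)\le\hat V_N(y)+\hat V_\infty(x_N)-\hat V_\infty(y)\le L^2\vartheta^N\hat V_\infty(y).$$

Apply Theorem 2 with $\sigma=L\vartheta^{N/2}$.

(b) We have $L_{\bar\tau}\le C\bar\tau^{\,j-1/2}$. With the choices of $h$ and $\sigma$ stated in Theorem 2, this gives $\omega\le C\Omega$. ∎

### E. Proof of Theorem 3

Throughout, $q$ is large. We work in the coordinates of Section V. Normalization changes norms only by fixed factors, and (4) holds with the weighted norms.

**Step 1: optimality conditions.** In the model, $e^+=2e-f$. The unconstrained $k$-step value function is $p_k(8\xi^2+e^2)+\chi^2$, where

$$p_0=\tfrac72,\qquad p_{k+1}=\tfrac72+\frac{4p_k}{1+p_k},\qquad 7-p_{k+1}=\frac{7-p_k}{2(1+p_k)}.$$

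Thus $p_\infty=7$, $p_k\in[6,7]$ for $k\ge1$, and $7-p_k\ge\frac72\,16^{-k}$. With $k+1$ steps to go, the unconstrained optimal input is

$$(\phi,\psi)=\frac{2p_k}{1+p_k}(\xi,\zeta).$$

This gain is at most $\frac74$, and it contracts $(\xi,\zeta)$. In particular, $F=\operatorname{diag}(\frac14,\frac14,0)$.

For a predicted trajectory with horizon $N$, define

$$\lambda^\xi_j=\tfrac72\xi_j+2\lambda^\xi_{j+1},\qquad\lambda^e_j=\tfrac72e_j+2\lambda^e_{j+1},\qquad\lambda^\xi_{N+1}=\lambda^e_{N+1}=0.$$

For $N=\infty$, these are understood as the corresponding costates of Lemma 1. Half the derivatives of the cost with respect to $\psi_j$ and $\phi_j$ are

$$D_j^\psi=f_j-\lambda^e_{j+1},\qquad D_j^\phi=8(\phi_j-\lambda^\xi_{j+1})-\tfrac32D_j^\psi.$$

By convexity, an admissible trajectory is optimal if and only if each derivative is nonnegative when its input is below $1$, and nonpositive when its input is above $-1$. Note also that once $\zeta(t)\ge1$, we have $\zeta\ge1$ forever, and then $J=\infty$.

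**Step 2: short horizons.** Let $N\le q-2$. Every admissible prediction has $\xi_j\ge1-\frac34\,2^{j-q}>\frac23$ for $j\le N$. Hence $\lambda_j^\xi>1$ for $j\le N$.

Suppose that the MPC solution has $\zeta_1<1$, that is, $\psi_0>0$. Then $D_0^\psi\le0$, so $\lambda_1^e\ge f_0>-\frac32$. Since $e_1\le-\frac12+O(2^{-q})$, we get

$$2\lambda_2^e=\lambda_1^e-\tfrac72e_1>0.$$

Now let $1\le j<N$, and assume that $\zeta_j<1$ and $\lambda^e_{j+1}>0$. If $\psi_j<1$, then $D_j^\psi\ge0$, so $D_j^\phi<0$ and $\phi_j=1$. But then $f_j<0$ and $D_j^\psi<0$, which is a contradiction. Thus $\psi_j=1$, and it follows that $\zeta_{j+1}<1$, $e_{j+1}<0$, and $\lambda^e_{j+2}>0$.

By induction $\lambda^e_{N+1}>0$, which is false. Hence $\zeta(1)\ge\zeta_1\ge1$, and (a) follows.

**Step 3: long horizons.** Let $N=q+k$ with $1\le k\le\infty$. Consider the trajectories with $\phi_j=1$ for $0\le j<q$, with $\psi_j=1$ for $1\le j<q$, and with unconstrained optimal inputs from step $q$ on. They have $\xi_q=\frac14$, and they can be parameterized by $e_q$:

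$$e_j=-\tfrac12+2^{j-q}\big(e_q+\tfrac12\big)\quad(1\le j\le q),\qquad f_0=2e_0-e_1,\qquad e_0=-1+\tfrac98\,2^{-q}.$$

The part of the cost that depends on $e_q$ is

$$f_0^2+\tfrac72\sum_{j=1}^{q-1}e_j^2+p_ke_q^2=(\alpha_q+p_k)e_q^2-2\beta_qe_q+\text{const}.$$

Here $\alpha_q$ and $\beta_q$ do not depend on $k$. As $q\to\infty$,

$$\alpha_q\to\tfrac72\sum_{i\ge1}4^{-i}=\tfrac76,\qquad\beta_q\to\tfrac74\sum_{i\ge1}(2^{-i}-4^{-i})=\tfrac76.$$

Choose the minimizer

$$e_q=\frac{\beta_q}{\alpha_q+p_k}\in\big(0,\tfrac16\big).\tag{21}$$

This trajectory is admissible. Indeed, $\psi_0=f_0+\frac32=O(2^{-q})$. Also $\zeta_q=e_q+\frac38\in(0,\frac{13}{24})$ and $\frac74\cdot\frac{13}{24}<1$, so the inputs from step $q$ on are admissible.

We now check optimality. All derivatives vanish for $j\ge q$, and (21) gives $D_0^\psi=0$. Hence $\lambda_1^e=f_0=-\frac32+O(2^{-q})$ and $\lambda_2^e=\frac18+O(2^{-q})$. Since $-\frac12\le e_j<0$ for $1\le j<q$, the recursion gives $0\le\lambda_j^e\le\frac74$ for $2\le j\le q$. Therefore

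$$-\tfrac94\le D_j^\psi\le-\tfrac12\qquad(1\le j<q).$$

Moreover, $\lambda_j^\xi\ge\lambda_q^\xi=p_k/4\ge\frac32$ for $j\le q$. Thus $D_j^\phi\le-4+\frac{27}8<0$ for $0\le j<q$, and the trajectory is optimal.

For $k=\infty$, this trajectory is the nominal plan, and it is bounded uniformly in $q$. Each stage before $q$ costs at least $\frac74$, the value at step $q$ is bounded, and the state then contracts by the factor $\frac14$ per step. Hence $M\le C$ and $|\tau-q|\le C$.

**Step 4: the closed loop and the oracle.** Let $\zeta_j^N$ refer to the MPC solution at $x^{(q)}$ with $N\ge q+1$, and let bars refer to the nominal plan. By (21),

$$\zeta_q^N-\bar\zeta_q\ge c(7-p_{N-q})\ge c\,16^{-(N-q)}.$$

The true state satisfies $\zeta(1)=\zeta_1^N+\delta_A$ and $\zeta(t+1)\ge2\zeta(t)-1$. The prediction satisfies the latter relation with equality for $1\le t<q$. Hence

$$\zeta(q)\ge\zeta_q^N+2^{q-1}\delta_A.\tag{22}$$

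Since $\zeta_q^N>0$, this proves (b).

The oracle can apply the nominal inputs with $\bar\psi_0$ replaced by $\bar\psi_0+\delta_A$, which is admissible for $\delta_A\le\frac12$. This reproduces the nominal states, so

$$V_\infty(x)\le\hat V_\infty(x)+2\bar f_0\delta_A+\delta_A^2<\infty.$$

If $J(x)=\infty$, then (c) is trivial. Otherwise, apply (4) to the closed-loop trajectory. Its only nonzero residual is $\delta_A$, in the $\zeta$-coordinate at step $0$, and the corresponding costate is $\bar\lambda_1^e=\bar f_0$. Thus

$$J(x)\ge\hat V_\infty(x)+2\bar f_0\delta_A+c\big(\zeta(q)-\bar\zeta_q\big)^2.$$

Subtracting the oracle bound and using (22), we obtain

$$J(x)-V_\infty(x)\ge c\big(16^{-(N-q)}+2^{q-1}\delta_A\big)^2-\delta_A^2.$$

For large $q$, this implies (c). ∎
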